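# Stability Limits of Real-Time Pricing in Congested Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roozbehani, Dahleh and Mitter showed that real-time pricing is stable when the maximal relative price elasticity (MRPE) of the market is below one, provided that the grid is uncongested and the demand forecast repeats the last observation. This paper determines how much elasticity can be tolerated when the grid has arbitrary convex constraints and the forecast uses the last $n$ observations. We assume monotone supply and demand and a unique equilibrium, and we measure the MRPE by the ratio of slopes. For every autoregressive predictor with nonnegative weights, we find the exact threshold for global stability on all networks. The largest threshold is $n$, attained by the simple moving average. No rule that forecasts the demand at each bus from its own last $n$ values, is the same at all buses, and reproduces constants can do better, even if it is nonlinear or discontinuous. Above the threshold, a DC network with $6n+1$ buses has an attracting price cycle. Below it, we bound price volatility when marginal costs have bounded slopes. For smooth uncongested markets the best threshold of a linear predictor has order $n^2$. Congestion therefore reduces the worst-case benefit of memory from quadratic to linear.

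**Index Terms:** Real-time pricing, congestion, volatility, Lyapunov analysis.

## I. Introduction

Consumers who face wholesale prices change the demand from which the next prices are computed. The system operator does not know their valuations and must forecast their response from past consumption. Responsive demand can therefore destabilize the market. It matters how much responsiveness a grid can accommodate, and how much a better forecast can help.

The basic result is due to Roozbehani, Dahleh and Mitter [1, Theorem 1 and Corollary 3]. In a market with a single price and the persistence forecast, the equilibrium is globally stable if the MRPE $\theta^*$ is below one, and volatility is bounded by a multiple of $1/(1-\theta^*)$. Their model excludes congestion and capacity limits. For autoregressive forecasts they give an invariance criterion, and they report simulations in which longer memory hardly improves global stability.

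In this paper we allow both network constraints and memory. For monotone supply and demand with a unique equilibrium, and with the slope form of the MRPE (exponent $l=0$ in [1]), we prove the following.

1. To each vector $a$ of $n$ nonnegative forecast weights with sum one we attach a number $\Theta(a)$, computable by linear feasibility tests. If $\theta^*<\Theta(a)$, the market is globally stable under any convex network constraints (Theorem 1). The moving average has $\Theta(a)=n$.
2. For every $\theta>\Theta(a)$, some DC network with MRPE at most $\theta$ has an attracting cycle. For $\theta>n$ the same holds for every nodal predictor of memory $n$ that reproduces constants, linear or not (Theorem 2).
3. If marginal costs have bounded slopes, volatility under the moving average is at most a multiple of $1/(1-\theta^*/n)$ on every network. The bound is attained for odd $n$ (Theorem 3).
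4. For smooth uncongested markets, an explicit predictor is globally stabilizing up to an MRPE of about $2n^2/\pi^2$. With a matching power mean, this holds for each of the generalized elasticities of [1] (Theorem 4).

We do not treat the case $\theta^*=\Theta(a)$, or the non-monotone maps that the scalar theorem of [1] also allows.

Earlier work on networks stabilizes the market by redesigning the price update [2], or studies continuous-time market dynamics [4], [5]. Memory in consumption is examined in [3], and memory in cobweb forecasts in [6]. The closest results on forecast memory concern linear or linearized dynamics. Dmitrishin and Khamitova [8], [9] found the optimal *local* threshold $\cot^2\frac{\pi}{2n+2}$, and Epperlein and Wirth [7] determined the stability region of the moving average for linear maps. Our thresholds are global and apply to nonsmooth networked dynamics. For $n=1$ these dynamics are formally a Bregman gradient iteration, and our elasticity condition is the relative smoothness of [10], [11]. The step used by the market is longer than the step in [11], and [10] admits it only under an additional symmetry condition.

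Several tools are borrowed. The stability proof uses multipliers of O'Shea–Zames–Falb type [12], [13]. The idea of turning the failure of such a certificate into a high-dimensional bad example appears in [14] and, for Bregman methods, in [15]. Here the example must be a power network with separate agents at its buses, and the predictor may be nonlinear. The uncongested result combines a criterion of Jury–Lee type [16] with Fejér's extremal sequence, which also underlies [8], [9].

Section II gives definitions and Section III the dynamic model. Section IV contains the results and their proofs. Section V discusses the hypotheses, Section VI works out an example, and Section VII concludes.

## II. Preliminaries

### A. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Convex functions may take the value $+\infty$, and $\partial$ denotes the subdifferential. We use the standard subdifferential calculus of [17, §23]. A function $G$ is $\sigma$-strongly convex if $G-\frac\sigma2\|\cdot\|^2$ is convex. On $\mathbb Z_N$, the indicator of $0$ is denoted by $\delta$.

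### B. Basic Definitions

*1) Volatility.* As in [1], but with an upper limit, the incremental mean volatility of a signal $\lambda$ is
$$\overline{\mathcal V}(\lambda)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|\lambda(t+1)-\lambda(t)\|.$$

*2) Stability.* A system of memory $n$ is *stable* if its equilibrium is Lyapunov stable with respect to the $n$ initial values and every trajectory converges to it.

### C. Market Structure

There are $m$ buses. Bus $i$ has a continuous nondecreasing supply function $s_i:\mathbb R\to\mathbb R$ and a continuous nonincreasing demand function $d_i:\mathbb R\to\mathbb R$ of its own price. Flat pieces represent capacity limits and satiation. We write $s(\lambda)=(s_i(\lambda_i))_i$ and $d(\lambda)=(d_i(\lambda_i))_i$.

The feasible net injections form a nonempty closed convex set $K\subset\mathbb R^m$. The market is *uncongested* if $K=\{\xi:\sum_i\xi_i=0\}$. In a *DC network*, lines have susceptances $B_{ij}>0$ and capacities $f_{ij}\in(0,\infty]$. With $L$ the Laplacian of the susceptances and $\psi$ the vector of phase angles,
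$$K=\{L\psi:\ B_{ij}|\psi_i-\psi_j|\le f_{ij}\text{ on every line}\}.$$

The operator serves a forecast $\hat d$ at least cost. The optimality conditions of this problem say that $\lambda$ is a vector of locational marginal prices when
$$s(\lambda)-\hat d\ \in\ \arg\min_{\xi\in K}\langle\lambda,\xi\rangle. \tag{1}$$
Introduce the closed convex functions
$$G(\lambda)=\sum_i\int_0^{\lambda_i}s_i+\sup_{\xi\in K}\langle-\lambda,\xi\rangle,\qquad F(\lambda)=-\sum_i\int_0^{\lambda_i}d_i,\qquad \Phi=F+G.$$
Then $\nabla F=-d$, and (1) reads $\hat d\in\partial G(\lambda)$. An *equilibrium* is a price vector with $d(\bar\lambda)\in\partial G(\bar\lambda)$, that is, a minimizer of $\Phi$.

**Assumption I.** There is exactly one equilibrium $\bar\lambda$.

Uniqueness is automatic if every $s_i$ is strictly increasing.

**Definition 1.** The *MRPE* of the market is
$$\theta^*=\inf\{\theta>0:\ \theta G-F\text{ is convex}\}.$$
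The *nodal MRPE* is the infimum of the $\theta>0$ for which every $\theta s_i+d_i$ is nondecreasing.

For smooth agents with $s_i'>0$, the nodal MRPE is $\max_i\sup|d_i'|/s_i'$. It involves no network data, and it bounds $\theta^*$ from above. In an uncongested market, $G$ is finite only at uniform prices, and $\theta^*$ is the maximal slope ratio of aggregate demand and aggregate supply. This is the quantity $\theta^*(0)$ of [1].

## III. Dynamic Model of Supply and Demand

We use the ex-ante model of [1] at every bus.

**Definition 2.** A *nodal predictor of memory $n$* is any function $\phi:\mathbb R^n\to\mathbb R$ with $\phi(c,\dots,c)=c$ for all $c$. It produces the forecasts
$$\hat d_i(t)=\phi\big(d_i(\lambda_i(t-1)),\dots,d_i(\lambda_i(t-n))\big).$$
It is *linear* if $\phi(c_1,\dots,c_n)=\sum_k a_kc_k$, in which case $\sum_k a_k=1$.

A *trajectory* starts from arbitrary $\lambda(1-n),\dots,\lambda(0)$ and satisfies $\hat d(t)\in\partial G(\lambda(t))$ for all $t\ge1$. If the clearing prices are not unique, any selection is allowed. For a linear predictor the dynamics are
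$$u(t)-\sum_{k=1}^n a_k\nabla F(\lambda(t-k))\in\partial G(\lambda(t)). \tag{2}$$
Here $u(t)$ is an exogenous addition to the forecast net load. It is zero except where volatility is studied.

## IV. Theoretical Framework

### A. Stability Analysis

Let $a$ be a probability vector and $\theta>0$. Write
$$P_\theta(\zeta)=1+\theta\sum_{k=1}^n a_k\zeta^k=\sum_{k\in\mathbb Z}p_k\zeta^k .$$

**Definition 3.** A polynomial $h(\zeta)=\sum_{j=1}^n h_j\zeta^j$ is *$\theta$-admissible* if $h_j\ge0$, $h(1)\le1$, and
$$p_k\le\sum_{j=1}^n h_jp_{k-j},\qquad k=1,\dots,n. \tag{3}$$
The largest $\theta$ for which such a polynomial exists is denoted by $\Theta(a)$.

Condition (3) says that
$$(1-h)P_\theta=1-e,\qquad e(\zeta)=\sum_{j=1}^{2n}e_j\zeta^j,\quad e_j\ge0. \tag{4}$$
The coefficients of $e$ of degree above $n$ are nonnegative automatically.

**Theorem 1.** *Let $a$ be a probability vector and suppose that Assumption I holds. If $\theta^*<\theta<\Theta(a)$, then the market (2) with $u=0$ is stable. Moreover, there is $r<1$, depending only on $a$ and $\theta$, such that $\Phi(\lambda(t))-\Phi(\bar\lambda)=O(r^t)$ along every trajectory.*

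The proof needs two lemmas. The first collects the properties of $\Theta$, including one that will be used for the converse.

**Lemma 1.**

1. *$\Theta(a)$ is well defined and $1\le\Theta(a)\le1/\max_k a_k$. If $a_1\ge\dots\ge a_n$, then $\Theta(a)=1/a_1$.*
2. *If $\theta<\Theta(a)$, there is a $\theta$-admissible $h$ with $1-h(1)\ge(1-\theta/\Theta(a))^n$.*
3. *If $\theta>\Theta(a)$, there is a sequence $w\ge0$ supported on $\{1,\dots,n\}$ such that*
$$\sum_k w_kp_k>\sum_k w_kp_{k-j}\qquad\text{for every integer }j\ne0. \tag{5}$$

*Proof.* 1) For $\theta=1$, the choice $h_j=a_j$ is admissible. If $\theta\max_k a_k>1$, let $k$ be the first index at which $p$ attains its maximum. Then $k\ge1$ and $p_{k-j}<p_k$ for all $j\ge1$, so (3) fails. The admissible pairs $(\theta,h)$ with $\theta\ge1$ thus form a nonempty compact set, and the maximum exists. For nonincreasing weights, $h=\zeta$ is admissible at $\theta=1/a_1$.

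2) Put $\Theta=\Theta(a)$ and $c=\theta/\Theta$. Let $h$ be $\Theta$-admissible, with $(1-h)P_\Theta=1-e$. We apply the standard thinning of a renewal sequence:
$$\tilde h=\frac{ch}{1-(1-c)h}=\sum_{i\ge1}c(1-c)^{i-1}h^i .$$
Since $P_\theta=cP_\Theta+1-c$, we have
$$(1-\tilde h)P_\theta=1-\frac{ce}{1-(1-c)h}$$
as formal power series. The last fraction has nonnegative coefficients, so the truncation of $\tilde h$ to degree $n$ satisfies (3). Only the terms with $i\le n$ contribute to this truncation. Its coefficients therefore sum to at most $1-(1-c)^n$.

3) The vectors $(\sum_j h_jp_{k-j})_{k=1}^n$ with $h_j\ge0$ and $h(1)\le1$ form a compact convex set. It is disjoint from $(p_k)_{k=1}^n+[0,\infty)^n$. Strict separation gives $w\ge0$ such that $R(j)=\sum_{k=1}^n w_kp_{k-j}$ satisfies $R(0)>0$ and $R(0)>R(j)$ for $1\le j\le n$. Also $R(j)=0$ for $j>n$ and for $j\le-n$.

The nonzero vectors $(p_{k-j})_{k=1}^n$ with $j\le0$ are distinct, because their last nonzero entries occupy different positions. After a small generic nonnegative perturbation of $w$, the function $R$ therefore has a unique maximizer $j_0$ on $\mathbb Z$, and $j_0\le0$.

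The shifted sequence $(w_{k+j_0})_k$ is supported on $k\ge1$ and satisfies (5). Now delete its entries with $k>n$. This leaves the left side of (5) unchanged and does not increase the right side. ∎

For the second lemma, let $\theta G-F$ be convex. Translate prices so that $\bar\lambda=0$. Subtract $\langle\nabla F(0),\cdot\rangle$ from $F$, add it to $G$, and adjust constants so that $F(0)=G(0)=0$. Because $\sum_k a_k=1$, this preserves (2), and it changes $\Phi$ only by a constant. Define
$$Y=F/\theta,\qquad H=G-Y,\qquad\text{so that}\quad\Phi=H+(1+\theta)Y.$$
Both $Y$ and $H$ are convex and have the subgradient $0$ at the origin, so both are nonnegative.

Write $\lambda_t=\lambda(t)$, $u_t=u(t)$ and $y_t=\nabla Y(\lambda_t)$. Since $\partial G=\partial H+\nabla Y$, inclusion (2) becomes
$$z_t:=u_t-\sum_{k=0}^n p_ky_{t-k}\in\partial H(\lambda_t),\qquad t\ge1. \tag{6}$$
By convexity, the following quantities are nonnegative:
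$$Y_t^*=\langle y_t,\lambda_t\rangle-Y(\lambda_t),\qquad H_t^*=\langle z_t,\lambda_t\rangle-H(\lambda_t),$$
$$\Delta_{t,s}=H(\lambda_t)-H(\lambda_s)-\langle z_s,\lambda_t-\lambda_s\rangle .$$

**Lemma 2.** *Let $h$ be $\theta$-admissible, and let $r\in(0,1]$ satisfy $h(1/r)\le1$. Put $\tilde u_t=u_t-\sum_j h_ju_{t-j}$. Then, for $T>n$,*
$$r^{-T}H_T^*+\sum_{t=n+1}^T r^{-t}\Big[(1-h(1))\Phi(\lambda_t)+\sum_j h_j\Delta_{t,t-j}\Big]\le C_r+\sum_{t=n+1}^T r^{-t}\langle\tilde u_t,\lambda_t\rangle, \tag{7}$$
*where $C_r=\sum_{s=1}^n r^{-s}H_s^*+\sum_{s=1-n}^n r^{-s}Y_s^*$.*

*Proof.* By (4) and (6), for $t>n$,
$$z_t-\sum_j h_jz_{t-j}+y_t-\sum_j e_jy_{t-j}=\tilde u_t .$$
Take the inner product with $\lambda_t$, and use
$$\langle z_s,\lambda_t\rangle=H(\lambda_t)+H_s^*-\Delta_{t,s},\qquad\langle y_s,\lambda_t\rangle\le Y(\lambda_t)+Y_s^*,$$
where the inequality is an equality for $s=t$. Since $1-e(1)=(1-h(1))(1+\theta)$, we obtain
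$$H_t^*+Y_t^*+(1-h(1))\Phi(\lambda_t)+\sum_j h_j\Delta_{t,t-j}\le\sum_j h_jH_{t-j}^*+\sum_j e_jY_{t-j}^*+\langle\tilde u_t,\lambda_t\rangle .$$

Multiply by $r^{-t}$ and sum over $n<t\le T$. Because $P_\theta(1/r)>0$, identity (4) gives $e(1/r)\le1$. Hence each $H_s^*$ and $Y_s^*$ occurs on the right with total weight at most $r^{-s}$, and only for $s<T$. The terms with $s>n$ are absorbed by the left side. The remaining terms sum to at most $C_r$. ∎

*Proof of Theorem 1.* By Lemma 1, choose a $\theta$-admissible $h$ with $h(1)<1$. Then choose $r<1$ with $h(1/r)\le1$. With $u=0$, inequality (7) gives
$$\Phi(\lambda_t)\le\frac{C_r\,r^t}{1-h(1)},\qquad t>n. \tag{8}$$
The closed convex function $\Phi$ has the unique minimizer $0$. For each $\varepsilon>0$ there is therefore $c_\varepsilon>0$ such that $\Phi(\lambda)\ge c_\varepsilon\|\lambda\|$ whenever $\|\lambda\|\ge\varepsilon$. Thus $\lambda_t\to0$.

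For Lyapunov stability, let $\hat d_t=-\sum_k a_k\nabla F(\lambda_{t-k})\in\partial G(\lambda_t)$. Since $H\ge0$,
$$\Phi(\lambda_t)\le(1+\theta)G(\lambda_t)\le(1+\theta)\|\hat d_t\|\,\|\lambda_t\|.$$
So $\|\lambda_t\|<\varepsilon$ whenever $(1+\theta)\|\hat d_t\|<c_\varepsilon$. By induction and continuity of $\nabla F$, the prices $\lambda_1,\dots,\lambda_n$ tend to zero with the initial values. So does $C_r$, because $H_s^*\le\langle z_s,\lambda_s\rangle$ and $Y_s^*\le\langle y_s,\lambda_s\rangle$. Now (8) controls all later prices. ∎

**Remark 1.** Given $\theta^*<\theta<n$, let $r\in(0,1)$ solve $r+\dots+r^n=\theta$, and take $a_k=r^k/\theta$. Then $h=r\zeta$ is admissible, so (8) holds with this explicit $r$ on every network.

**Example 1.** The upper bound in Lemma 1 can be strict. For $a=(2/5,3/5)$ and $\theta\le5/3$, the least value of $h(1)$ compatible with (3) is $\theta-4\theta^2/25$. Hence $\Theta(a)=5/4$, whereas $1/\max_k a_k=5/3$.

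### B. Instability Analysis

**Theorem 2.** *Let $\phi$ be a nodal predictor of memory $n$, and suppose that one of the following holds:*

1. *$\phi$ is linear with nonnegative weights, and $\theta>\Theta(a)$;*
2. *$\phi$ is linear with real weights, and $\theta>1/\max_k a_k$;*
3. *$\phi$ is arbitrary, and $\theta>n$.*

*Then there is a DC network with $6n+1$ buses, smooth supply and demand functions, and nodal MRPE $\theta$, with the following properties. Assumption I holds, and every forecast has unique clearing prices. There is a trajectory of least period $2n$ with positive prices. Every trajectory that starts close enough to this cycle coincides with it for $t\ge1$.*

The next lemma reduces the theorem to the response of the predictor to an on–off load. Put $N=2n$ and $\bar d=\theta+1$. For a nonconstant pattern $b:\mathbb Z_N\to\{0,1\}$, define
$$x(t)=b(t)+\bar d-\phi\big(\bar d-\theta b(t-1),\dots,\bar d-\theta b(t-n)\big). \tag{9}$$

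**Lemma 3.** *Suppose that some $w:\mathbb Z_N\to[0,\infty)$ vanishes wherever $b=1$ and satisfies*
$$\sum_k w(k)x(k)>\sum_k w(k)x(k-j)\qquad\text{for all }j\in\mathbb Z_N\setminus\{0\}. \tag{10}$$
*Then the conclusion of Theorem 2 holds.*

*Proof.* We build a network in which a price spike rotates among $N$ hubs.

*Weights.* Take $M>\max w$ and a small $\eta>0$. Let $\alpha$ be the positive probability vector on $\mathbb Z_N$ proportional to $M-w+\eta b$. Then
$$\min_{b(k)=1}\alpha(k)>\max_{b(k)=0}\alpha(k). \tag{11}$$
For small $\eta$, condition (10) implies that $R(j)=\sum_k\alpha(k)x(k-j)$ has a strict minimum at $j=0$. Choose $0<\varepsilon<\min_{j\ne0}R(j)-R(0)$ and $C>\max R+\varepsilon$. Define $\gamma>0$ and a positive probability vector $\beta$ by
$$R(j)+\gamma\beta(j)+\varepsilon\delta(j)=C,\qquad j\in\mathbb Z_N. \tag{12}$$
Then $\beta$ has a strict maximum at $0$. Finally, choose $E\ge0$ so that $\bar f=E+\bar d-C-2\varepsilon$ is positive.

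*Network.* The buses are a source $o$ and, for each $i\in\mathbb Z_N$, a hub $U_i$, a load bus $V_i$ and a peaking bus $W_i$. The lines are as follows.

- Each $o$–$U_i$ has susceptance $3$ and capacity $\bar f$.
- Each $V_j$–$U_i$ has susceptance $\alpha(i-j)$ and infinite capacity.
- Each $W_j$–$U_i$ has susceptance $\beta(i-j)$ and infinite capacity.

By (11) and the strict maximum of $\beta$, there are smooth nondecreasing functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ such that, for every $k$, $\chi_1=b(k)$ near $2+\alpha(k)$ and $\chi_2=\delta(k)$ near $2+\beta(k)$. The agents and the proposed prices are:

| Bus | Supply | Demand | Price at time $t$ |
|---|---|---|---|
| $o$ | $N\bar f\lambda$ | $0$ | $1$ |
| $U_i$ | $\varepsilon\lambda$ | $E$ | $2+\delta(t-i)$ |
| $V_j$ | $\chi_1(\lambda)$ | $\bar d-\theta\chi_1(\lambda)$ | $2+\alpha(t-j)$ |
| $W_j$ | $\gamma\chi_2(\lambda)$ | $0$ | $2+\beta(t-j)$ |

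The nodal MRPE is $\theta$.

*Feasibility.* Constant demands are forecast exactly. By (9), supply minus forecast equals $x(t-j)-\bar d$ at $V_j$, and it equals $\gamma\delta(t-j)$ at $W_j$. Set the angle at each of these buses equal to its net injection. Set the hub angles to zero and $\psi_o=\bar f/3$.

Since $\alpha$ and $\beta$ have sum one, $L\psi$ has the required value at every $V_j$ and $W_j$. Each source line carries $\bar f$, so the source is balanced too. At $U_i$, inflow plus local supply minus forecast is
$$\bar f+\big(R(i-t)-\bar d\big)+\gamma\beta(i-t)+2\varepsilon+\varepsilon\delta(i-t)-E,$$
which vanishes by (12). Hence $s(\lambda(t))-\hat d(t)=L\psi\in K$.

*Optimality.* The prices at $V_j$ and $W_j$ are the susceptance-weighted averages of the hub prices, so $L\lambda(t)$ vanishes at those buses. All prices except the one at $o$ lie in $[2,3]$. It follows that $(L\lambda(t))_{U_i}\ge3-1-1>0$. The entries of $L\lambda(t)$ sum to zero, so for any angles $\psi'$,
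$$\langle\lambda(t),L\psi'\rangle=\sum_i(L\lambda(t))_{U_i}\,(\psi'_{U_i}-\psi'_o).$$
Over feasible angles, this is minimized when every source line carries $\bar f$ toward its hub. The angles $\psi$ do this, so (1) holds.

*Uniqueness and attraction.* The angles at $V_j$ and $W_j$ are unconstrained. Thus $G$ is finite only on the subspace where $L\lambda$ vanishes at these buses. The prices at $o$ and at the hubs are coordinates on this subspace, and the corresponding supply integrals are positive quadratics. So $G$ is strongly convex. This gives existence and uniqueness of the clearing prices and of the equilibrium.

The hub prices have least period $N$. Every demand function is constant near the prices on the cycle. Nearby initial values therefore produce the same forecasts, and hence the same prices. ∎

*Proof of Theorem 2.* 1) Take $b=\delta$, so that $x$ is the $N$-periodic extension of $p$. Take $w$ from Lemma 1. The correlations in (5) vanish outside $1-n\le j\le n$, which is a complete set of residues modulo $N$. Hence (5) gives (10).

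For the other two cases we use one observation. Suppose that the set $J$ of maximizers of $x$ lies within $n$ consecutive residues and avoids $\{b=1\}$. Every coset of a nontrivial subgroup of $\mathbb Z_{2n}$ meets the other $n$ consecutive residues. Hence $J-j\ne J$ for all $j\ne0$, and the indicator of $J$ satisfies (10).

2) With $b=\delta$, we have $x(0)=1$, $x(k)=\theta a_k$ for $1\le k\le n$, and $x=0$ elsewhere. So $J\subset\{1,\dots,n\}$.

3) Consider the step response
$$\tau_j=\frac1\theta\Big(\bar d-\phi(\underbrace{\bar d-\theta,\dots,\bar d-\theta}_{j},\bar d,\dots,\bar d)\Big),\qquad0\le j\le n.$$
Since $\phi$ reproduces constants, $\tau_0=0$ and $\tau_n=1$. The running maximum of $\tau$ must therefore rise by at least $1/n$ at some index $k_0\in\{1,\dots,n\}$:
$$\tau_{k_0}\ge\max_{j<k_0}\tau_j+1/n.$$
Let $b$ be the indicator of $\{1,\dots,k_0\}$. Pulses are separated by at least $n$ zeros, so for $1\le t\le k_0$,
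$$x(t)=1+\theta\tau_{t-1}\le1+\theta\tau_{k_0}-\theta/n<\theta\tau_{k_0}=x(k_0+1).$$
Also $x(t)=0<x(1)$ for $k_0+n<t\le N$. Thus $J\subset\{k_0+1,\dots,k_0+n\}$.

In each case Lemma 3 applies. ∎

Define the *margin* of a predictor as the supremum of the $\theta\ge0$ such that every market satisfying Assumption I with $\theta^*<\theta$ is stable.

**Corollary 1 (Market Stability).** *A linear predictor with nonnegative weights has margin exactly $\Theta(a)$. Every nodal predictor of memory $n$ has margin at most $n$. The simple moving average has margin $n$, and it is the only linear predictor with this margin.*

*Proof.* Combine Theorems 1 and 2 with Lemma 1. Nonuniform real weights with sum one have $\max_k a_k>1/n$. ∎

**Remark 2.** For linear predictors, the cycle survives when the agents are made strictly monotone. Add $\nu(1+\tanh\lambda)$ to every supply function and $\theta\nu(1-\tanh\lambda)$ to every demand function, with $\nu>0$. The nodal MRPE is unchanged.

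Near the cycle, the strict inequalities $(L\lambda)_{U_i}>0$ make $G$ smooth on its domain, with positive definite Hessian. The $N$-step return map is therefore smooth in the state and in $\nu$. At $\nu=0$ it is locally constant in the state. For small $\nu$ it is a local contraction, and its fixed point gives an attracting cycle.

### C. Volatility

We now assume that $G$ is $\sigma$-strongly convex for some $\sigma>0$. This holds if every supply function has slope at least $\sigma$, that is, if marginal costs have slope at most $1/\sigma$.

**Theorem 3.** *Let $a$ be a probability vector, $\theta^*<\Theta(a)$, and $\|u(t)\|\le\kappa$ for all $t$. Then every trajectory of (2) satisfies*
$$\overline{\mathcal V}(\lambda)\le\frac{8\kappa}{\sigma\,(1-\theta^*/\Theta(a))^n}.$$
*If $a_1\ge\dots\ge a_n$, then*
$$\overline{\mathcal V}(\lambda)\le\frac{2\kappa}{\sigma\,(1-a_1\theta^*)}. \tag{13}$$
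*For the moving average with $n$ odd, (13) is attained.*

*Proof.* Fix $\theta^*<\theta<\Theta(a)$. It suffices to prove the bounds with $\theta$ in place of $\theta^*$.

Apply (7) with $r=1$ and the polynomial $h$ of Lemma 1, part 2. We have $\Phi(\lambda)\ge\frac\sigma2\|\lambda\|^2$ and $\|\tilde u_t\|\le2\kappa$. By the Cauchy–Schwarz inequality, the upper time average of $\|\lambda_t\|$ is at most $4\kappa/(\sigma(1-h(1)))$. The triangle inequality gives the first bound.

For nonincreasing weights, apply Lemma 2 with $1/a_1$ in place of $\theta$, with $h=\zeta$ and $r=1$. Then
$$H=G-a_1F=(1-a_1\theta)G+a_1(\theta G-F)$$
is $\sigma'$-strongly convex, where $\sigma'=\sigma(1-a_1\theta)$. Therefore
$$\Delta_{t,t-1}\ge\tfrac{\sigma'}2\|\lambda_t-\lambda_{t-1}\|^2,\qquad H_T^*\ge\tfrac{\sigma'}2\|\lambda_T\|^2 .$$
Summation by parts turns the last sum in (7) into
$$\langle u_T,\lambda_T\rangle-\langle u_n,\lambda_n\rangle-\sum_{t=n+1}^T\langle u_{t-1},\lambda_t-\lambda_{t-1}\rangle .$$
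Since $\langle u_T,\lambda_T\rangle-H_T^*\le\kappa^2/(2\sigma')$, we obtain
$$\frac{\sigma'}2\sum_{t=n+1}^T\|\lambda_t-\lambda_{t-1}\|^2\le C'+\kappa\sum_{t=n+1}^T\|\lambda_t-\lambda_{t-1}\|,$$
with $C'$ independent of $T$. The Cauchy–Schwarz inequality gives $\overline{\mathcal V}(\lambda)\le2\kappa/\sigma'$.

For equality, take one bus with $s(\lambda)=\sigma\lambda$, $d(\lambda)=\sigma-\theta^*\sigma(\lambda-1)$ and $u(t)=\kappa(-1)^t$. For the moving average with $n$ odd,
$$\lambda(t)=1+\frac{\kappa(-1)^t}{\sigma(1-\theta^*/n)}$$
is a trajectory, and it attains (13). ∎

For one bus, linear supply and $n=1$, inequality (13) is the bound of [1, Theorem 3].

### D. Uncongested Markets

Let $s$ and $d$ now denote aggregate supply and demand. We assume that they are $C^1$ on an open price interval, that $s'>0\ge d'$, and that an equilibrium exists. For $l>0$ we also assume that they are positive. The generalized MRPE of [1] is
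$$\theta^*(l)=\sup_\lambda\frac{|d'(\lambda)|}{s'(\lambda)}\Big(\frac{s(\lambda)}{d(\lambda)}\Big)^l,\qquad l\ge0.$$
Put $\rho_l(z)=z^{1-l}/(1-l)$ for $l\ne1$, and $\rho_1=\log$. Forecasting with the corresponding power mean gives
$$\rho_l\big(s(\lambda(t))\big)=\sum_{k=1}^n a_k\,\rho_l\big(d(\lambda(t-k))\big). \tag{14}$$
The predictor is linear for $l=0$ and is a geometric mean for $l=1$.

Let $v_j=\sin\frac{j\pi}{n+2}$ for $1\le j\le n+1$, and $v_j=0$ otherwise. Put $\mu_k=\sum_j v_jv_{j+k}$, and define
$$a_k=\frac{\mu_k-\mu_{k+1}}{\mu_1}\quad(1\le k\le n),\qquad\theta_n=\frac{\cos\frac\pi{n+2}}{1-\cos\frac\pi{n+2}}\sim\frac{2n^2}{\pi^2}. \tag{15}$$

**Theorem 4.** *The weights (15) form a probability vector. With these weights, system (14) is stable whenever $\theta^*(l)<\theta_n$.*

For $n=1$ we have $\theta_1=1$, which is the elasticity criterion of [1, Corollary 3]. The proof uses a criterion of Jury–Lee type [16], which we prove in the form needed.

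**Lemma 4.** *Let $a$ be a probability vector, and suppose that $\operatorname{Re}[(1-\zeta)P_\theta(\zeta)]\ge0$ for $|\zeta|=1$. Then (14) is stable whenever $\theta^*(l)<\theta$.*

*Proof.* Let $g=\rho_l\circ s$ and $f=\rho_l\circ d$. Define
$$y(\lambda)=\frac{f(\bar\lambda)-f(\lambda)}{\theta},\qquad z(\lambda)=g(\lambda)-g(\bar\lambda)-y(\lambda).$$
Since $0\le-f'\le\theta^*(l)g'$, we have $z'\ge cy'\ge0$ for some $c>0$. The function $I(\lambda)=\int_{\bar\lambda}^\lambda yz'$ is nonnegative. With $y_t=y(\lambda(t))$ and $z_t=z(\lambda(t))$,
$$y_t(z_t-z_{t-1})-I(\lambda(t))+I(\lambda(t-1))=\int_{\lambda(t-1)}^{\lambda(t)}(y_t-y)z'\ \ge\ \frac c2(y_t-y_{t-1})^2. \tag{16}$$

Equation (14) reads $z_t+\sum_k p_ky_{t-k}=0$. Writing $(1-\zeta)P_\theta=\sum_k q_k\zeta^k$, we get
$$z_t-z_{t-1}+\sum_k q_ky_{t-k}=0,\qquad t\ge2.$$
Set $y_t=0$ for $t\le-n$. Parseval's identity, applied to $y$ truncated at $T$, shows that $\sum_{t\le T}y_t\sum_k q_ky_{t-k}\ge0$. Multiply the last display by $y_t$, sum over $2\le t\le T$, and use (16). This gives
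$$\frac c2\sum_{t\ge2}(y_t-y_{t-1})^2\le I(\lambda(1))+\sum_{t\le1}y_t\sum_k q_ky_{t-k}. \tag{17}$$

Because $y_t$ and $z_t$ have the same sign,
$$|g(\lambda(t))-g(\bar\lambda)|\le|z_t+(1+\theta)y_t|=\Big|\sum_k p_k(y_t-y_{t-k})\Big| .$$
By (17), the right side tends to zero. It is also uniformly small when the initial values are close to $\bar\lambda$, since $\lambda(1)$ is then close to $\bar\lambda$ and the right side of (17) is small. As $g$ is strictly increasing, stability follows. ∎

*Proof of Theorem 4.* The sequence $v$ is a nonnegative combination of indicators of concentric intervals. Hence $\mu_k$ is nonincreasing for $k\ge0$. Since $\mu_{n+1}=0$, the weights are nonnegative and sum to one.

For $1\le j\le n+1$ we have $v_{j-1}+v_{j+1}=2v_j\cos\frac\pi{n+2}$. It follows that $\mu_1=\mu_0\cos\frac\pi{n+2}$, so $\theta_n=\mu_1/(\mu_0-\mu_1)$. The coefficients of $P_{\theta_n}$ are thus $p_k=(\mu_k-\mu_{k+1})/(\mu_0-\mu_1)$ for $k\ge0$. Comparing Fourier coefficients on $|\zeta|=1$ gives
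$$\operatorname{Re}\big[(1-\zeta)P_{\theta_n}(\zeta)\big]=\frac{|1-\zeta|^2\,\big|\sum_j v_j\zeta^j\big|^2}{2(\mu_0-\mu_1)}\ge0 .$$
Now apply Lemma 4. ∎

**Remark 3.** The order $n^2$ is optimal for linear predictors. By [8], [9, Theorem 5], for any real weights with sum one, the polynomial $\sum_k a_k\zeta^k$ takes a real value at most $-\tan^2\frac\pi{2n+2}$ somewhere on the unit circle. Hence some linear uncongested market with $\theta^*\le\cot^2\frac\pi{2n+2}\sim4n^2/\pi^2$ has an undamped oscillation. Theorem 4 is global and is asymptotically within a factor two of this local limit.

## V. Discussion

*Why slopes are used on networks.* For $l>0$, small nodal values of $\theta^*(l)$ do not ensure stability under congestion. Join two buses by a line of capacity $M$. Let $s_1=2M\lambda$, $d_1=0$, $s_2=\lambda$ and $d_2=M+e^{-2(\lambda-1)}$. The value of $\theta^*(l)$ at bus 2, taken over positive prices, tends to zero as $M\to\infty$. Yet near the equilibrium $(1/2,1)$, the persistence forecast gives $\lambda_2(t+1)=e^{-2(\lambda_2(t)-1)}$. This map has slope $-2$ at its fixed point.

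*The simulations in [1].* Finiteness of $\theta^*=\theta^*(0)$ is a real restriction. It fails for the isoelastic market $s=\lambda$, $d=\lambda^{-\theta}$ on positive prices, where $\theta^*(1)=\theta$. Consider a linear predictor with nonnegative weights, and let $c=\max_{a_k>0}\log(1/a_k)$. Then $\log\lambda(t)$ is within $c$ of $\max_{a_k>0}(-\theta\log\lambda(t-k))$, so
$$|\log\lambda(t)|\ge\theta\min_k|\log\lambda(t-k)|-c.$$
If $\theta>1$, trajectories that start far from equilibrium never approach it. This accords with the poor global performance of autoregression reported in [1]. By Theorem 4, a geometric mean stabilizes the same market for all $\theta<\theta_n$.

*Scope of the limit $n$.* Theorem 2 concerns a fixed rule applied separately at each bus to a finite window of demands. It makes no claim about forecasts that use past prices, an internal state, or data from other buses.

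## VI. Numerical Example

The table compares the optimal network margin with the bounds for uncongested markets. With five-minute intervals, $n=12$ corresponds to one hour of data.

| Memory $n$ | 1 | 2 | 4 | 12 |
|---|---|---|---|---|
| All networks, exact (Corollary 1) | 1 | 2 | 4 | 12 |
| Uncongested, achieved (Theorem 4) | 1 | 2.41 | 6.46 | 38.9 |
| Uncongested, limit for linear predictors (Remark 3) | 1 | 3 | 9.47 | 67.8 |

A predictor that performs well without congestion can fail on a network. Take $a=(2/3,1/3)$. For $\zeta=e^{i\omega}$ and $c=\cos\omega$,
$$\operatorname{Re}\big[(1-\zeta)P_{9/4}(\zeta)\big]=\tfrac14(1-c)(7+18c+12c^2)\ge0 .$$
By Lemma 4, this predictor stabilizes every market of Section IV-D with $\theta^*<9/4$. Its margin on networks is only $\Theta(a)=3/2$.

At $\theta=2$, the construction of Lemma 3 with $b=\delta$ has $x=(1,\frac43,\frac23,0)$. One can take
$$\alpha=\tfrac1{23}(8,1,7,7),\qquad R=\tfrac1{69}(42,45,65,55),\qquad\gamma\beta=\tfrac1{69}(23,21,1,11),\qquad\varepsilon=\tfrac1{69}.$$
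Then (12) holds with $C=66/69$. The result is a 13-bus network with an attracting cycle of period four.

## VII. Conclusions and Future Work

For monotone markets with a unique equilibrium, we found the exact slope elasticity that a nonnegative autoregressive forecast tolerates on all networks. The best value for memory $n$ is $n$. The moving average attains it, and no nodal predictor exceeds it. Without congestion, linear predictors reach order $n^2$ in smooth markets.

The networks that establish the limit are meshed and grow with $n$. The best margin for radial networks, or for a fixed number of buses, remains open. So do the exact constant in the uncongested case and the value of forecasts that combine data from several buses.
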